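# How to Prove the Validity of Decomposition Cuts with a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porembski's decomposition cuts rest on an approximation of a polyhedron by cones whose apexes form an N-set of nondegenerate pseudovertices. We prove his two approximation theorems and his two criteria for the validity of a cut from one short induction along chords. The proof also shows that the linear conditions defining a decomposition cut yield a valid cut for every nonempty N-set in the interior of the cut-generating convex set, however the N-set was constructed.

**Key words:** Concave minimization, Convexity cut, Cutting plane, Decomposition cut, Pseudovertex

## 1. Introduction

Many problems of global optimization, among them concave minimization and integer programming, ask for a best point of a set $P\cap\Omega$, where $\Omega\subseteq\mathbf R^n$ is arbitrary and

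$$P=\{x\in\mathbf R^n\mid a_i^Tx\le\beta_i,\ i=1,\dots,m\},\qquad a_i\neq0 .$$

As in [6, Section 3], we call $d^Tx\ge\delta$ a $(P,\Omega)$*-cut* if no point of $P\cap\Omega$ violates it. Such cuts are usually obtained from a convex set $K$ with

$$\operatorname{int}(K)\cap P\cap\Omega=\emptyset, \tag{1}$$

by showing that all points of $P$ that are cut off lie in $\operatorname{int}(K)$.

The convexity cut of Tuy [8], Balas [1] and Glover [3] achieves this by replacing $P$ with one cone. Porembski [6] obtained deeper cuts from several cones of lower dimension, whose apexes form what he calls an N-set. His main result is a criterion for the validity of such a cut [6, Theorem 4.1]. It rests on two inclusions, one for $P$ and one for the part of $P$ that is cut off [6, Theorems 3.1 and 3.2]. For the N-sets produced by his cone decomposition procedure, it leads to the linear conditions that define a *decomposition cut* [6, Proposition 5.1].

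In [6] each inclusion has its own induction over facets, with a change of coordinates at every step. The linear conditions then require a third induction, which classifies the planar sections of the N-sets produced by the procedure, and a case analysis of these sections. We know of no other proof of these results. Related validity results were obtained later by Balas and Margot [2] and by Kazachkov et al. [5, Lemma 4]. They are stated for the edges of a polyhedral relaxation of $P$, whereas the points of an N-set need not be vertices of the relaxation they define.

Our idea is to move a point along a chord parallel to the cutting hyperplane until a further constraint becomes binding. The point never crosses the hyperplane, so the cut needs no separate attention as long as at least three dimensions remain. In dimension two the chord may be a half-line, which accounts for the additional directions in Porembski's second inclusion. One induction therefore gives both inclusions. The linear conditions follow from it without any classification, and hence hold for all nonempty N-sets in $\operatorname{int}(K)$.

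Passing to the endpoints of a chord is a classical device; see [7, Section 18] or [4]. The sets that we call cells occur in [6] in dimensions $2$ and $n$, and Lemma 2.1(a) below is the observation behind the planar case there. No result of [6] is assumed.

Section 2 introduces cells, and Section 3 contains the induction and the two inclusions. Section 4 treats the general criterion and the enlargement of N-sets, and Section 5 treats decomposition cuts.

## 2. Pseudovertices and Cells

We first recall the notions of [6]. For $I\subseteq\{1,\dots,m\}$ let $F_I=\{x\mid a_i^Tx=\beta_i \text{ for all } i\in I\}$.

**DEFINITION 2.1.**

1. A point $s\in\mathbf R^n$, not necessarily in $P$, is a *nondegenerate pseudovertex* if the set $B(s)=\{i\mid a_i^Ts=\beta_i\}$ has exactly $n$ elements and the vectors $a_i$, $i\in B(s)$, are linearly independent. Its cone is
$$C(s)=\{x\mid a_i^Tx\le\beta_i \text{ for all } i\in B(s)\}\supseteq P .$$
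2. Two such points $s,t$ are *neighbors* if $J=B(s)\cap B(t)$ has $n-1$ elements. Each of $C(s)$ and $C(t)$ then has one edge on the line $F_J$. The neighbors are of type $N_1$, $N_2$ or $N_3$ according as these edges point toward each other, in the same direction, or away from each other.
3. An *N-set* is a set $S$ of nondegenerate pseudovertices without $N_2$-neighbors. For $s\in S$, an edge of $C(s)$ is *free* if the line through it contains no other point of $S$. The cone $C_S(s)$ is the convex hull of $s$ and the free edges of $C(s)$.

An N-set is finite. Note that $s\in F_I$ if and only if $I\subseteq B(s)$. The $k$-dimensional faces of $C(s)$ are the sets $C(s)\cap F_I$ with $I\subseteq B(s)$ and $|I|=n-k$, and their affine hulls are the sets $F_I$.

From now on $S$ is a nonempty N-set.

**DEFINITION 2.2.** Let $S_I=S\cap F_I$. If $S_I\ne\emptyset$ and $k=n-|I|\ge1$, the polyhedron

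$$Q_I=F_I\cap\bigcap_{s\in S_I}C(s)$$

is called a *$k$-cell*. By $\Gamma_I$ we denote the union of the 1-cells $Q_J$ with $J\supseteq I$, and we put $\Gamma=\Gamma_\emptyset$.

Here $k$ is the dimension of $F_I$. The cell itself may have smaller dimension or be empty. Its interior and boundary are always taken relative to $F_I$. Clearly $P\subseteq Q_\emptyset$.

**EXAMPLE 2.1.** Let $P=\{x\in\mathbf R^2\mid x_2\ge0,\ x_2\ge1+x_1,\ x_2\ge1-x_1\}$. The points $s=(-1,0)$ and $t=(1,0)$ are $N_3$-neighbors, so $S=\{s,t\}$ is an N-set, and $Q_\emptyset=P$. The 1-cell on the line $x_2=0$ is empty. The other two 1-cells are the free edges, which leave $s$ in direction $(1,1)$ and $t$ in direction $(-1,1)$. They cross at the only vertex of $P$, which is not in $S$.

We need three properties of cells.

**LEMMA 2.1.**

(a) *A 1-cell $Q_J$ is a free edge starting at a point of $S_J$, or is contained in a segment $[s,t]$ joining two neighbors in $S_J$.*

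(b) *For $k\ge2$, every boundary point of a $k$-cell $Q_I$ lies in a $(k-1)$-cell $Q_J$ with $J\supseteq I$.*

(c) *A cell $Q_I$ contains no line. Every 2-dimensional linear subspace $V$ contains a vector $v\ne0$ such that all lines with direction $v$ meet $Q_I$ in bounded sets.*

*Proof.* (a) If $S_J=\{s\}$, then $Q_J=C(s)\cap F_J$ is a free edge. Otherwise $S_J$ contains two neighbors $s,t$. Their edges on $F_J$ have opposite directions, so the intersection of these edges is $[s,t]$ or empty. This intersection contains $Q_J$.

(b) Within $F_I$, the cell is defined by the inequalities $a_j^Tx\le\beta_j$ with $j\in B(s)\setminus I$ and $s\in S_I$. At a boundary point $z$ one of them is binding. For the corresponding $s$ and $J=I\cup\{j\}$ we have $s\in S_J\subseteq S_I$, and hence $z\in Q_J$.

(c) Fix $s\in S_I$, so that $Q_I\subseteq C(s)$. For $v\ne0$ the numbers $a_i^Tv$, $i\in B(s)$, are not all zero, so $C(s)$ contains no line. Choose $v\in V\setminus\{0\}$ such that their sum is zero. Then both signs occur among them, and $C(s)$ contains no half-line with direction $v$ or $-v$. □

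We also use two standard facts about a convex set $D\subseteq\mathbf R^n$ [7, Theorems 6.1 and 8.3].

(F1) If $x\in\operatorname{int}(D)$, $y\in\operatorname{cl}(D)$ and $0<\mu\le1$, then $\mu x+(1-\mu)y\in\operatorname{int}(D)$.

(F2) If $D$ is open or closed and contains a half-line with direction $r$, then $D+\lambda r\subseteq D$ for all $\lambda\ge0$.

## 3. Approximation of Polyhedra by 1-Cells

Let $d\in\mathbf R^n$ and $\delta\in\mathbf R$, where $d=0$ is allowed. We write $H$, $H^-$, $H^\ominus$, $H^+$ and $H^\oplus$ for the sets on which $d^Tx-\delta$ is zero, negative, nonpositive, positive and nonnegative, respectively.

Call a 2-cell $Q$ *critical* if it meets both $H^-$ and $H^+$ and if $Q\cap H$ is a half-line. Let $R$ be the set of unit directions of these half-lines. Then $d^Tr=0$ for all $r\in R$. We put $\operatorname{cone}(\emptyset)=\{0\}$.

**THEOREM 3.1.** *For every cell $Q_I$ of the N-set $S$,*

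$$Q_I\cap H^\ominus\subseteq\operatorname{conv}(\Gamma_I\cap H^\ominus)+\operatorname{cone}(R). \tag{2}$$

*Proof.* Denote the right-hand side by $D_I$. It is convex, $D_I+\operatorname{cone}(R)=D_I$, and $D_J\subseteq D_I$ for $J\supseteq I$. We use induction on $k=n-|I|$. For $k=1$ we have $\Gamma_I=Q_I$, and (2) is trivial.

Let $k\ge2$. By Lemma 2.1(b) and the induction hypothesis, all boundary points of $Q_I$ in $H^\ominus$ belong to $D_I$. It remains to consider an interior point $p$ of $Q_I$ that lies in $H^\ominus$.

*Case 1: $k\ge3$ or $Q_I\subseteq H^\ominus$.* Choose a 2-dimensional subspace $V$ parallel to $F_I$. If $k\ge3$, choose it orthogonal to $d$. By Lemma 2.1(c), some line through $p$ with direction in $V$ meets $Q_I$ in a segment. Its endpoints are boundary points of $Q_I$ and lie in $H^\ominus$. Hence $p\in D_I$.

*Case 2: $k=2$ and $Q_I$ meets $H^+$.* Then $d^Tx$ is not constant on the plane $F_I$. Since $p$ is an interior point, $Q_I$ also meets $H^-$. The set $T=\{x\in Q_I\mid d^Tx=d^Tp\}$ is a segment or a half-line, because $Q_I$ contains no line. Its endpoints are boundary points in $H^\ominus$, so they belong to $D_I$. If $T$ is a segment, then $p\in D_I$.

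Otherwise $T=\{z+\lambda r\mid\lambda\ge0\}$ with $z\in D_I$ and $\|r\|=1$. By (F2), the nonempty parallel section $Q_I\cap H$ is then also a half-line with direction $r$. Thus $r\in R$, and again $p\in D_I$. □

Porembski's first inclusion [6, Theorem 3.1] is the case in which there is no cut.

**COROLLARY 3.1.** *Every cell satisfies $Q_I\subseteq\operatorname{conv}\big(\bigcup_{s\in S_I}C_S(s)\big)$. In particular,*

$$P\subseteq\operatorname{conv}\Big(\bigcup_{s\in S}C_S(s)\Big).$$

*Proof.* For $d=0$ and $\delta=0$ we have $H^\ominus=\mathbf R^n$ and $R=\emptyset$, so (2) reads $Q_I\subseteq\operatorname{conv}(\Gamma_I)$. Now apply Lemma 2.1(a). □

His second inclusion [6, Theorem 3.2] concerns cuts with

$$C_S(s)\subseteq H^\oplus\quad\text{for all } s\in S\cap H^\oplus. \tag{3}$$

Since $d^Tx$ cannot decrease along a half-line contained in $H^\oplus$, this condition implies

$$C_S(s)\subseteq H^+\quad\text{for all } s\in S\cap H^+. \tag{4}$$

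He uses the following set $R^*$ of directions. A unit vector $r$ belongs to $R^*$ if there are a point $s\in S\cap H^-$ and a 2-dimensional face $L$ of $C(s)$ such that

$$Q=\operatorname{aff}(L)\cap\bigcap_{t\in S\cap\operatorname{aff}(L)}C(t)$$

satisfies $Q\not\subseteq H^\ominus$ and $\dim(Q\cap H^\ominus)=2$, and $Q\cap H$ is a half-line with direction $r$.

**COROLLARY 3.2.** *Suppose that (3) holds. Let $S^\ominus=S\cap H^\ominus$, and let $S^N$ consist of the points of $S\cap H^+$ that have a neighbor in $S^\ominus$. Then $R\subseteq R^*$ and*

$$P\cap H^\ominus\subseteq\operatorname{conv}\Big(S^N\cup\bigcup_{s\in S^\ominus}\big[C_S(s)\cap H^\ominus\big]\Big)+\operatorname{cone}(R^*). \tag{5}$$

*Proof.* Let $Q_I$ be critical. It meets $H^+$, and $\dim(Q_I\cap H^\ominus)=2$ because $Q_I$ contains a half-line in $H$ and a point of $H^-$. Some $s\in S_I$ lies in $H^-$, since otherwise (3) and Corollary 3.1 would give $Q_I\subseteq H^\oplus$. Taking $L=C(s)\cap F_I$ shows that $R\subseteq R^*$.

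By Theorem 3.1 with $I=\emptyset$, it now suffices to show that every $z\in\Gamma\cap H^\ominus$ lies in the convex hull in (5). We use Lemma 2.1(a). If $z$ is on a free edge of $C(s)$, then $s\in S^\ominus$ by (4), and $z\in C_S(s)\cap H^\ominus$. If $z$ lies between two neighbors, then one of them is in $S^\ominus$ and the other is in $S^\ominus\cup S^N$. □

## 4. Cutting Planes and Enlargement of N-Sets

Let $K$ be a convex set satisfying (1). We can now prove Porembski's criterion [6, Theorem 4.1].

**THEOREM 4.1.** *Let $S\subseteq\operatorname{int}(K)$ be a nonempty N-set. Suppose that $d^Tx\ge\delta$ satisfies (3) and*

(A) $S\cap H=\emptyset$;

(B) $C_S(s)\cap H^-\subseteq\operatorname{int}(K)$ *for all* $s\in S\cap H^-$;

(C) $\operatorname{int}(K)+\operatorname{cone}(R^*)\subseteq\operatorname{int}(K)$.

*Then $P\cap H^-\subseteq\operatorname{int}(K)$, so $d^Tx\ge\delta$ is a $(P,\Omega)$-cut.*

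*Proof.* We first check, using Lemma 2.1(a), that

$$\Gamma\cap H^-\subseteq\operatorname{int}(K)\quad\text{and}\quad\Gamma\cap H^\ominus\subseteq\operatorname{cl}(K). \tag{6}$$

Segments between points of $S$ lie in $\operatorname{int}(K)$. A free edge that meets $H^\ominus$ starts in $H^-$, by (4) and (A). Its part in $H^-$ lies in $\operatorname{int}(K)$ by (B), and the closure of that part is its part in $H^\ominus$. This gives (6).

Let $p\in P\cap H^-$. By Theorem 3.1, $p=q+r$, where $r\in\operatorname{cone}(R)$ and $q$ is a convex combination, with positive weights, of points of $\Gamma\cap H^\ominus$. Since $d^Tq=d^Tp<\delta$, one of these points lies in $H^-$. Hence $q\in\operatorname{int}(K)$ by (6) and (F1). As $R\subseteq R^*$, condition (C) gives $p\in\operatorname{int}(K)$. □

The cone decomposition procedure of [6] starts from one nondegenerate vertex and repeatedly doubles the current N-set, keeping all points in $\operatorname{int}(K)$. The doubling step is justified by [6, Theorem 4.2]. Our validity proofs do not use this theorem, but it too has a proof without case distinctions. We omit two of its hypotheses, N-isomorphy and the distinctness of the new points, because they are not needed.

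**THEOREM 4.2.** *Let $S$ be an N-set, and let $j,l$ be indices with $j\in B(s)$ and $l\notin B(s)$ for all $s\in S$. Let $E_s$ be the edge of $C(s)$ that leaves the hyperplane $a_j^Tx=\beta_j$. Suppose that, for every $s\in S$, the line through $E_s$ meets $a_l^Tx=\beta_l$ in a point $s'$ at which exactly $n$ constraints are binding. Suppose also that $a_l^Ts<\beta_l$ if $s'\in E_s$, and $a_l^Ts>\beta_l$ otherwise. Then $\widehat S=S\cup\{s'\mid s\in S\}$ is an N-set, and*

$$\dim C_{\widehat S}(s)=\dim C_{\widehat S}(s')=\dim C_S(s)-1\quad\text{for all } s\in S .$$

*Proof.* Let $u$ be a direction of $E_s$. The sign hypothesis says that $a_l^Tu>0$. Hence $s'$ is a nondegenerate pseudovertex with $B(s')=(B(s)\setminus\{j\})\cup\{l\}$, and its edge on the line through $E_s$ has direction $-u$. So $s,s'$ are not $N_2$-neighbors. Comparing index sets shows that the pairs of neighbors in $\widehat S$ are the pairs $\{s,s'\}$, the pairs $\{s,t\}$ of neighbors in $S$, and their copies $\{s',t'\}$.

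To treat a copy, write $B(s)=J\cup\{j,g\}$ and $B(t)=J\cup\{j,h\}$ with $|J|=n-2$. Let $[e,f]$ be the determinant with columns $a_e,a_f$, followed by the $a_i$, $i\in J$, in a fixed order. If $F_{J\cup\{e\}}$ is a line with direction $v$, then $[e,f]=c\,a_f^Tv$ for some $c\ne0$ independent of $f$. Neighbors with index sets $J\cup\{e,f\}$ and $J\cup\{e,f'\}$ therefore have opposite edges if and only if $[e,f][e,f']<0$. By antisymmetry, the pairs $\{s,t\}$, $\{s,s'\}$ and $\{t,t'\}$ give

$$[j,g][j,h]<0,\qquad[j,g][l,g]<0,\qquad[j,h][l,h]<0 .$$

Multiplying these inequalities yields $[l,g][l,h]<0$. Thus $s',t'$ are not $N_2$-neighbors, and $\widehat S$ is an N-set.

Three half-lines cannot have pairwise opposite directions, so the line through an edge contains at most two points of an N-set. Hence $\dim C_S(s)$ equals $n$ minus the number of neighbors of $s$ in $S$, and likewise for $\widehat S$. Both $s$ and $s'$ have one more neighbor in $\widehat S$ than $s$ has in $S$. □

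## 5. Decomposition Cuts for Arbitrary N-Sets

Let $S\subseteq\operatorname{int}(K)$. For a free edge $\{s+\lambda u\mid\lambda\ge0\}$, let $\lambda_{s,u}>0$ be the parameter at which it meets the boundary of $\operatorname{cl}(K)$. If there is no such parameter, put $\lambda_{s,u}=\infty$ and $1/\lambda_{s,u}=0$. In both cases (F1) gives $s+\lambda u\in\operatorname{int}(K)$ for $0\le\lambda<\lambda_{s,u}$.

The following statement is [6, Proposition 5.1] with two hypotheses removed: $S$ need not come from the cone decomposition procedure, and $H$ may contain points of $S$.

**PROPOSITION 5.1.** *Let $K$ be a convex set satisfying (1), and let $S\subseteq\operatorname{int}(K)$ be a nonempty N-set. Suppose that every free edge $\{s+\lambda u\mid\lambda\ge0\}$ satisfies*

$$d^Tu\ \ge\ \frac1{\lambda_{s,u}}\max\{\delta-d^Ts,\,0\}. \tag{7}$$

*Then $P\cap H^-\subseteq\operatorname{int}(K)$, so $d^Tx\ge\delta$ is a $(P,\Omega)$-cut.*

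*Proof.* By (7), the points $s+\lambda u$ with $\lambda\ge\lambda_{s,u}$ lie in $H^\oplus$. Together with Lemma 2.1(a) this gives

$$\Gamma\cap H^-\subseteq\operatorname{int}(K). \tag{8}$$

Moreover, $d^Tu\ge0$ for all free edges. By Corollary 3.1, $d^Tx$ is therefore bounded below on every cell.

Let $p\in P\cap H^-$. Apply Theorem 3.1 with $\delta$ replaced by $\delta'=d^Tp<\delta$, and let $R'$ be the corresponding set of directions. In view of (8) we obtain $p\in\operatorname{int}(K)+\operatorname{cone}(R')$. By (F2) it suffices to find, for each $r\in R'$, a half-line in $\operatorname{int}(K)$ with direction $r$.

Let $Q$ be a 2-cell that is critical for $\delta'$ and gives rise to $r$. The function $d^Tx$ is nonconstant and bounded below on the polyhedron $Q$. It attains its minimum at some $z\in Q$, and $d^Tz<\delta'$. By (F2) and $d^Tr=0$, all points $z+\lambda r$ with $\lambda\ge0$ are minimizers in $Q$. They are therefore boundary points of $Q$, and by Lemma 2.1(b) they belong to $\Gamma$. They also lie in $H^-$, so by (8) they form the required half-line. □

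## References

1. Balas, E. (1971), Intersection cuts – a new type of cutting planes for integer programming, *Operations Research* 19: 19–39.
2. Balas, E. and Margot, F. (2013), Generalized intersection cuts and a new cut generating paradigm, *Mathematical Programming* 137: 19–35.
3. Glover, F. (1973), Convexity cuts and cut search, *Operations Research* 21: 123–134.
4. Kaibel, V. (2009), Another proof of the fact that polyhedral cones are finitely generated, arXiv:0912.2927.
5. Kazachkov, A.M., Nadarajah, S., Balas, E. and Margot, F. (2017), Partial hyperplane activation for generalized intersection cuts, arXiv:1703.02221.
6. Porembski, M. (1999), How to extend the concept of convexity cuts to derive deeper cutting planes, *Journal of Global Optimization* 15: 371–404.
7. Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton, NJ.
8. Tuy, H. (1964), Concave programming under linear constraints, *Soviet Mathematics* 5: 1437–1440.
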